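# The Critical Attention Width of Scale-Free Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents weight their sources by a power of social standing, narrow attention can put a few of them in control of the collective estimate. The attention-width theorem of Liu, Xiong, Zhang and Tang describes the two ends of this effect: attention width tending to infinity, and narrow attention when one agent is everyone's top source. We determine the transition between them on scale-free networks with reciprocal exposure, where no such agent exists. For preferential attachment and Chung–Lu graphs with any degree exponent $\tau>2$, we find the order of the effective sample size at every fixed width $\beta$. It is bounded below an explicit critical width, of order $(\log n)^2$ at that width, and polynomial for sufficiently wide attention. On Barabási–Albert graphs the critical width is exactly $1$. On Chung–Lu graphs with $\tau>3$ we also obtain the limit law of the herd: influence condenses on adjacent pairs of intermediate hubs with Poisson–Dirichlet weights, and the largest hub has vanishing influence. Finally, a width prevents herding on every network with degree exponent $\tau$ if and only if it exceeds $\frac1{\tau-1}+\frac1{\tau-2}$.

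## 1 Introduction

A population that averages its members' signals is accurate only if no member keeps a fixed share of the final weight [11]. In a network of language-model agents these weights depend on how each agent divides a limited context among its sources. A designer therefore needs to know how wide attention must be for a large population to benefit from its size.

Liu, Xiong, Zhang and Tang [16] formalize this question in their SNLA model. Each reader scores a source by exposure times social power, and allocates attention in proportion to the score raised to the power $1/\beta$. Their main theorem has two parts. On an undirected graph with degrees $d_i$, the effective sample size $N_{\rm eff}(\beta)$ tends to $(\sum_i d_i)^2/\sum_i d_i^2$ as $\beta\to\infty$. If one agent is the top source of all the others, then $N_{\rm eff}(\beta)\le 8$ for small $\beta$.

Neither part decides what a large sparse network does at a fixed width. The herding part needs an agent whom everyone reads. The wide part bounds $1/N_{\rm eff}$ up to an additive error that does not vanish as $n\to\infty$, unless the scores in every row become flat. In particular, the theorem does not locate the transition on Barabási–Albert graphs, which [16] uses in its experiments.

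We locate the transition. With reciprocal exposure, the consensus weight is the marginal of a Gibbs measure on the *edges* of the network. Herding occurs when the edges at one agent carry a fixed share of that measure, so it depends on how hubs are joined to each other as well as on their degrees.

We prove three results.

▷ **The complete phase diagram.** For preferential attachment and Chung–Lu graphs we determine $N_{\rm eff}(\beta)$ up to constant factors, for every $\tau>2$ and every $\beta>0$, including all boundary cases (Theorem 4.2). No dominant pair is assumed. The two models have different critical widths whenever $\tau\ne3$.

▷ **The law of the herd.** On Chung–Lu graphs with $\tau>3$ we find the limit distribution of the consensus weight throughout the herding regime, and we identify the leaders (Theorem 4.3).

▷ **The optimal topology-free width.** We find the exact threshold above which no network with a given degree tail can herd (Theorem 4.4).

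## 2 Related Work

**Attention in agent networks.** The model and the quantity $N_{\rm eff}(\beta)$ come from [16]. Fukushima [10] studies transitions caused by message capacity in language-model networks that judge binary claims. That work uses a different update rule and a different measure of accuracy.

**Degree-weighted learning and biased walks.** The closest rigorous work is by Cheng, Han, Tong, Wu and Xing [5], whose agents weight neighbors by a power of their degree. They give the reversible formula for the consensus weight, and examples in which the exponent creates or destroys wisdom. Their asymptotic theorem concerns block models with expected degrees much larger than $\sqrt{n\log n}$.

In the physics literature, degree-biased walks on uncorrelated networks are described by the mean-field formula $\nu_i\propto d_i^{1+1/\beta}$ [9, 12]. The moment that normalizes it is finite only for $1/\beta<\tau-2$ [15]. This suggests herding on the largest hubs for $\beta<1/(\tau-2)$. We prove that this threshold is correct in two of our four cases and incorrect in the other two. In one of the correct cases the predicted leaders are wrong.

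**PageRank on undirected graphs.** Social power in [16] is PageRank. Henning, van der Hofstad and Litvak [13] show that it is at most the degree, and they obtain power-law lower bounds from the first two terms of its series; see also [4]. Lemma A.1 is a weighted version of these two observations. Our results additionally require estimates at both ends of rare edges between hubs.

**Condensation.** Freezing of a Gibbs measure on a few states is the mechanism of Derrida's random energy model [7]. Bordenave, Caputo and Chafaï [3, Theorem 1.8] prove a paired Poisson–Dirichlet limit for the complete graph with independent heavy-tailed conductances. Theorem 4.3 has the same limit, but its conductances are dependent and are generated by a sparse graph through its own PageRank vector.

## 3 Problem Formulation

### 3.1 Realized Influence and Collective Estimation

Let $B$ be the adjacency matrix of a connected simple graph on $n$ agents, with degrees $d_i$. Let $A$ be an exposure matrix with support $B$, and let $\bar W$ be its row normalization. Following [16], social power and realized influence are

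$$
\pi^\top=\frac{1-\zeta}{n}\mathbf 1^\top(I-\zeta\bar W)^{-1},
\qquad
C_{ij}(\beta)=\frac{(\bar W_{ij}\pi_j)^{1/\beta}}{\sum_k(\bar W_{ik}\pi_k)^{1/\beta}} .
$$

The *consensus weight* $\nu$ is the stationary distribution of $C(\beta)$, and $N_{\rm eff}(\beta)=1/\|\nu\|_2^2$. If the private signals are independent with variance $s^2$, their $\nu$-weighted average has variance $s^2/N_{\rm eff}(\beta)$.

**Assumption 3.1 (Reciprocal exposure).** The damping factor satisfies $\zeta\in(0,1)$. The matrix $A$ is symmetric, and $B\le A\le\Lambda B$ entrywise for a fixed $\Lambda\geq1$.

The weights may be chosen after seeing the graph. Sender qualities $q_j$ in a fixed compact subset of $(0,\infty)$ are also covered, because $B_{ij}q_j$ and $q_iB_{ij}q_j$ have the same row normalization.

### 3.2 Scale-Free Exposure Graphs

Fix $\tau>2$ and put

$$
\chi=\frac1{\tau-1},\qquad w_i=(n/i)^{\chi}.
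$$

In both models below, agent $i$ has expected degree of order $w_i$.

**Chung–Lu (CL)** [6]. Fix $\mu>1$. Pairs are joined independently with probabilities $p_{ij}=\min\{1,\mu w_iw_j/n\}$. The exposure graph is the component of agent $1$, which has order $n$ agents with high probability (Lemma B.6).

**Preferential attachment (PA)** [1, 2]. Fix an integer $m\ge1$ and $\delta>-m$, and put $\tau=3+\delta/m$. Agents $1$ and $2$ start with $m$ edges between them. Each later agent attaches $m$ edges, one at a time, to older agents chosen with probability proportional to current degree plus $\delta$. Parallel edges are merged at the end; their multiplicities can be kept in $A$. The case $\delta=0$ is the Barabási–Albert model.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide constants that depend only on fixed parameters, including $\beta$. We write $X\lesssim_{\mathbb P}Y$ if for every $\varepsilon>0$ there is a constant $K$ with $\limsup_n\mathbb P(X>KY)\le\varepsilon$. We write $X\asymp_{\mathbb P}Y$ if this holds in both directions.

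## 4 Proposed Methodology

We first express the consensus weight through edge weights, and then state the results obtained by estimating them.

### 4.1 The Edge Representation

Put $a=1/\beta$ and $R_i=n\pi_i$, and define

$$
\omega_{ij}=(A_{ij}R_iR_j)^a,\qquad H_i=\sum_j\omega_{ij},\qquad Z=\sum_iH_i,\qquad Q=\sum_iH_i^2 .
$$

The next identity is the standard formula for a reversible chain; compare [5, Proposition 1] and [12].

**Proposition 4.1.** *For every symmetric irreducible $A\ge 0$, we have $\nu_i=H_i/Z$ and $N_{\rm eff}=Z^2/Q$. In particular,*

$$
\frac{Z}{\max_iH_i}\le N_{\rm eff}\le\Big(\frac{Z}{\max_iH_i}\Big)^2. \tag{1}
$$

*Proof.* Factors that depend only on $i$ cancel in the definition of $C_{ij}$, so $C_{ij}=\omega_{ij}/H_i$. Symmetry of $\omega$ gives detailed balance. Finally, $\max_iH_i^2\le Q\le Z\max_iH_i$. ∎

### 4.2 Theoretical Guarantees

Define a herding threshold $\beta_c$ and a wisdom threshold $\beta_w$ as follows.

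| Network | $\beta_c$ | $\beta_w$ |
|---|---|---|
| PA, $2<\tau\le3$ | $1/(\tau-2)$ | $1/(\tau-2)$ |
| PA, $\tau>3$ | $2/(\tau-1)$ | $2/(\tau-1)$ |
| CL, $2<\tau<3$ | $1/(\tau-1)$ | $1/(\tau-2)$ |
| CL, $\tau\ge3$ | $1/(\tau-2)$ | $1/(\tau-2)$ |

Put

$$
h=\frac{1+1/\beta}{\tau-1}\quad\text{for CL},\qquad
h=\frac{\max\{1+1/\beta,\;2/\beta\}}{\tau-1}\quad\text{for PA},
$$

so that $\beta>\beta_w$ exactly when $h<1$. Let $\ell=\log n$ for PA at $\beta=1$, and $\ell=1$ otherwise.

**Theorem 4.2 (Phase diagram).** *Fix either model, any $\tau>2$ and any $\beta>0$. The following estimates hold simultaneously for all exposure matrices satisfying Assumption 3.1.*

1. *(Narrow.) If $\beta<\beta_c$, then $N_{\rm eff}(\beta)\asymp_{\mathbb P}1$.*
2. *(Critical.) If $\beta_c\le\beta\le\beta_w$, then $N_{\rm eff}(\beta)\asymp_{\mathbb P}(\log n)^2$.*
3. *(Wide.) If $\beta>\beta_w$, then*

$$
N_{\rm eff}(\beta)\asymp_{\mathbb P}
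\begin{cases}
n^{2-2h}/\ell^2,& 1/2<h<1,\\
n/(\ell^2\log n),& h=1/2,\\
n,& h<1/2.
\end{cases}
$$

On Barabási–Albert graphs the three orders are $1$ for $\beta<1$, $(\log n)^2$ for $\beta=1$, and $n^{1-1/\beta}$ for $\beta>1$. Proportional attention is therefore exactly critical there. On Chung–Lu graphs with $\tau<3$, the order $(\log n)^2$ persists over a whole interval of widths, because a dense core of hubs shares the weight.

The thresholds do not depend on $\zeta\in(0,1)$. At $\zeta=0$, by contrast, Proposition 4.1 gives $\nu_i\asymp d_i/\sum_jd_j$ at every fixed width. This agrees qualitatively with the social-power ablation in [16].

The next theorem describes the herd itself. For $\alpha\in(0,1)$, let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and put

$$
V_k=\Gamma_k^{-1/\alpha}\Big/\sum_l\Gamma_l^{-1/\alpha}.
$$

The sequence $(V_k)$ has the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$, and $\mathbb E\sum_kV_k^2=1-\alpha$ [17].

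**Theorem 4.3 (Law of the herd).** *Consider CL with $\tau>3$, $A=B$, $\zeta\in(0,1)$ and $\beta<1/(\tau-2)$. Put $\alpha=(\tau-2)\beta$ and $\gamma=(\tau-3)/(\tau-2)$.*

1. *(Weights.) The decreasing rearrangement of $\nu$ converges in distribution, in $\ell_1$, to $\frac12(V_1,V_1,V_2,V_2,\dots)$. Consequently,*
$$
N_{\rm eff}(\beta)\Rightarrow\frac{2}{\sum_kV_k^2},\qquad
\mathbb E\Big[\frac1{N_{\rm eff}(\beta)}\Big]\to\frac{1-(\tau-2)\beta}{2}.
$$
2. *(Leaders.) Let $i<j$ be the two most influential agents. They are adjacent with high probability, $\log(ij)/\log n\to\gamma$ in probability, and $\log i/\log n$ converges to the uniform law on $[0,\gamma/2]$. For every fixed $k$, the weight $\nu_1+\dots+\nu_k$ tends to $0$ in probability.*

The largest hub loses because, for $\tau>3$, its neighbors are all comparatively small. A pair of intermediate hubs that happen to be adjacent has a larger product of social powers.

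The last theorem drops the random model. For $K\ge2$, let $\mathcal G_n(\tau,K)$ be the set of connected graphs on $n$ agents that can be labeled so that $d_i\le Kw_i$ for all $i$.

**Theorem 4.4 (Optimal topology-free width).** *Let $\beta^\star=\frac1{\tau-1}+\frac1{\tau-2}$, and suppose Assumption 3.1 holds.*

1. *If $\beta>\beta^\star$, then uniformly over $\mathcal G_n(\tau,K)$,*
$$
N_{\rm eff}(\beta)\gtrsim n^{\frac{\tau-2}{\tau-1}\left(1-\beta^\star/\beta\right)} .
$$
2. *If $\beta\le\beta^\star$, then for all large $n$ there is a tree in $\mathcal G_n(\tau,K)$ with $N_{\rm eff}(\beta)\lesssim1$.*

**Remark 4.5 (Some condition on the weights is necessary).** On a path, let each interior agent give its left neighbor twice the exposure of its right neighbor. This is the row normalization of the symmetric weights $A_{i,i+1}=2^{-i}$. At most $2t+1$ agents can reach a given agent in $t$ steps, so

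$$
1-\zeta\le R_i\le(1-\zeta)\sum_{t\ge0}\zeta^t(2t+1).
$$

Hence $\omega_{i,i+1}\asymp2^{-ai}$, and $N_{\rm eff}$ is bounded at every fixed width. Without a condition such as Assumption 3.1, no finite width is safe, even with degrees at most two.

## 5 Conclusion

On the two standard scale-free networks, the herding–wisdom transition occurs at an explicit attention width, and the order of the effective sample size is determined at every width. The degree exponent alone does not fix the threshold, but it does fix the worst case $\beta^\star$. Like the attention-width theorem of [16], these results concern the stationary weight of the linear proxy. They are asymptotic, and we report no experiments with language models. They also require reciprocal exposure, so they do not subsume the directed case of the dominant-pair bound in [16]. We leave the transition for non-reciprocal exposure open.

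---

# Supplementary Materials

## A Bounds on Social Power

This appendix bounds $H_i$ by quantities that depend only on the graph. All later estimates are therefore uniform in $A$.

The vector $R$ solves

$$
R=(1-\zeta)\mathbf 1+\zeta\bar W^\top R .
$$

We use this equation to define $R$ on disconnected graphs too, giving isolated agents a zero row in $\bar W$. On a component with $n'\ge2$ agents it agrees with $n'\pi$. Put

$$
r_i=1+\sum_{k:\,B_{ik}=1}\frac1{d_k},\qquad
H_i^-=r_i^a\sum_jB_{ij}r_j^a,\qquad
H_i^+=d_i^a\sum_jB_{ij}d_j^a .
$$

**Lemma A.1.** *For every non-isolated agent, $\zeta(1-\zeta)\Lambda^{-1}r_i\le R_i\le\Lambda d_i$. Hence*

$$
1\le H_i^-\lesssim H_i\lesssim H_i^+ .
$$

*Proof.* Every $R_k$ is at least $1-\zeta$, and $\bar W_{ki}\ge B_{ki}/(\Lambda d_k)$. Substituting these into the equation for $R$ gives the lower bound.

For the upper bound, let $\sigma_i=\sum_jA_{ij}\in[d_i,\Lambda d_i]$ and $v_i=R_i/\sigma_i$. Symmetry of $A$ gives

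$$
v_i=\frac{1-\zeta}{\sigma_i}+\zeta\sum_k\bar W_{ik}v_k. \tag{2}
$$

Taking the maximum over non-isolated $i$ yields $\max_iv_i\le1$. ∎

## B Proof of Theorem 4.2 (Phase Diagram)

We first place both models in one framework, then derive upper and lower estimates valid for both, and finally evaluate them. Throughout,

$$
a_0=\tau-2=\frac1\chi-1 .
$$

For PA we put $p_{ij}=p_{ji}=i^{-\chi}j^{\chi-1}$ when $i<j$. In both models $p_{ii}=0$, and direct calculation gives

$$
\sum_jp_{ij}\lesssim w_i,\qquad p_{ij}\ge w_i/n\quad(i<j). \tag{3}
$$

Degrees and $H_i^\pm$ are defined on the whole random graph, while $Z$ and $Q$ are sums over the component of agent $1$.

### B.1 A common description of the two models

We use the Pólya urn representation of PA; see [2], and [14, Theorem 5.10] for all $\delta>-m$. Let $\psi_1=1$, and let

$$
\psi_k\sim\mathrm{Beta}\big(m+\delta,\;(2k-3)m+(k-1)\delta\big),\qquad k\ge2,
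$$

be independent. The representation states that PA has the law of the following graph. Given $\psi$, all edges are placed independently, and each of the $m$ edges of agent $j$ selects $i<j$ with probability

$$
P_{ij}=\psi_i\prod_{i<l<j}(1-\psi_l).
$$

Call each of these independent choices a *slot*. For CL, take $\psi$ trivial, $m=1$, one slot for each pair, and $P_{ij}=p_{ij}$. Both models then have the following properties, given $\psi$.

- The slots are independent, and each produces at most one edge.
- A pair $e$ can be produced by $m$ slots, each with probability $P_e$.
- For fixed $i$, the variables $B_{ij}$ with $j>i$ are independent, with means at least $P_{ij}$.

**Lemma B.1.** *There is $t_0>0$ such that, for every fixed $t>-t_0$, we have $\mathbb EP_e^t\asymp p_e^t$ uniformly in $e$.*

*Proof.* Only PA needs an argument. Take $t_0=m+\delta$, and note that $(m+\delta)/(2m+\delta)=1-\chi$. The moments of the Beta distribution give

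$$
\mathbb E\psi_i^t\asymp i^{-t},\qquad \mathbb E(1-\psi_l)^t=1-\frac{t(1-\chi)}l+O(l^{-2}),
$$

and all these expectations are finite and positive. By independence, $\mathbb EP_{ij}^t\asymp i^{-t}(i/j)^{t(1-\chi)}=p_{ij}^t$. ∎

Let $G^{s\to e}$ be the graph $G$ with slot $s$ forced to produce $e$. Independence of the slots gives, for any function $F\ge0$,

$$
\mathbb E[B_eF(G)]\le\sum_s\mathbb E\big[P_eF(G^{s\to e})\big], \tag{4}
$$

where the sum is over the $m$ slots that can produce $e$. For distinct pairs $e$ and $f$, the same inequality holds with $B_eB_f$, $P_eP_f$ and two distinct forced slots.

Forcing a slot deletes at most one edge and adds at most one. It therefore raises each degree by at most $1$. It changes each $r_j$ by at most $4$, since adding or deleting one edge affects at most two summands of $r_j$.

### B.2 Upper estimates

For $b>0$, define

$$
Z^+(b)=\sum_{i,j}B_{ij}(d_id_j)^b,\qquad x_i(b)=w_i^b\sum_jp_{ij}w_j^b,\qquad x_i=x_i(a).
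$$

**Lemma B.2.** *For fixed $t\ge1$ and $b,b'\ge0$, we have $\|d_i\|_{L^t}\lesssim w_i$ and*

$$
\mathbb E\big[B_{ij}d_i^bd_j^{b'}\big]\lesssim p_{ij}w_i^bw_j^{b'} .
$$

*Moreover,*

$$
\mathbb EZ^+(b)\lesssim\sum_ix_i(b),\qquad
Z\lesssim Z^+(a)\lesssim_{\mathbb P}\sum_ix_i,\qquad
Q\lesssim_{\mathbb P}Z^+(2a)+\sum_ix_i^2. \tag{5}
$$

*Proof.* Given $\psi$, the degree $d_i$ is at most the number of slots that produce an edge at $i$. This number is a sum of independent indicators with mean $m\sum_jP_{ij}$. For integer $t$, its conditional $t$-th moment is $\lesssim(1+\sum_jP_{ij})^t$. Minkowski's inequality, Lemma B.1 and (3) give $\|d_i\|_{L^t}\lesssim w_i$.

The second claim follows from (4), Hölder's inequality and Lemma B.1. The two-slot version of (4) gives in the same way, for $j\ne k$,

$$
\mathbb E\big[B_{ij}B_{ik}d_i^{2a}d_j^ad_k^a\big]\lesssim p_{ij}p_{ik}w_i^{2a}w_j^aw_k^a .
$$

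Now expand $\sum_i(H_i^+)^2$. The diagonal terms sum to $Z^+(2a)$, and the other terms have total expectation $\lesssim\sum_ix_i^2$. Lemma A.1 and Markov's inequality give (5). ∎

### B.3 Lower estimates

The first lemma lets us add lower bounds without any independence.

**Lemma B.3.** *Let $Y_k\ge0$ be finitely many random variables, and let $y_k>0$ be constants with $\mathbb P(Y_k<cy_k)\le\varepsilon$ for all $k$. Then*

$$
\mathbb P\Big(\sum_kY_k<\frac c2\sum_ky_k\Big)\le2\varepsilon .
$$

*Proof.* On this event, $\sum_ky_k\mathbf 1\{Y_k<cy_k\}>\frac12\sum_ky_k$. Apply Markov's inequality. ∎

**Lemma B.4.** *For every $\varepsilon>0$ there is $c>0$ such that the following hold, uniformly in $n$ and in all indices.*

(a) *If $I\subseteq\{i+1,\dots,n\}$ is nonempty, $u_j>0$ are constants, and $x=\sum_{j\in I}p_{ij}u_j$, then*
$$
\mathbb P\Big(\sum_{j\in I}B_{ij}u_j<cx\Big)\le\varepsilon+\frac{\max_{j\in I}u_j}{cx}.
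$$

(b) $\mathbb P(r_j<cw_j)\le\varepsilon$.

(c) *For every pair $e$, $\mathbb P(B_e=1,\ r_j<cw_j)\le\varepsilon p_e$.*

*Proof.* (a) Lemma B.1 with a negative exponent gives $c'>0$ with $\mathbb P(P_{ij}<c'p_{ij})\le\varepsilon/2$. By Lemma B.3, the conditional mean $x_\psi$ of the sum, given $\psi$, is at least $c'x/2$ with probability at least $1-\varepsilon$. The conditional variance is at most $x_\psi\max_{j\in I} u_j$. Chebyshev's inequality proves the claim with $c=c'/8$.

(b) Since $r_j\ge1$, we may assume that $w_j$ exceeds a large constant depending on $\varepsilon$. In particular $j\le n/2$. Put

$$
Y=\sum_{k>n/2}B_{jk},\qquad Y'=\sum_{k>n/2}B_{jk}d_k .
$$

By (a) with $u\equiv1$ and by (3), there is $c_1>0$ such that $Y\ge c_1w_j$ with probability at least $1-\varepsilon/2$. Lemma B.2 gives $\mathbb EY'\lesssim w_j$, so there is $K_1$ such that $Y'\le K_1w_j$ with probability at least $1-\varepsilon/2$. On both events, Cauchy–Schwarz gives $r_j\ge Y^2/Y'\ge c_1^2w_j/K_1$.

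(c) The event is empty unless $cw_j>1$. In that case, $r_j(G^{s\to e})<cw_j$ implies $r_j(G)<5cw_j$. By (4) and Cauchy–Schwarz, the probability is at most

$$
m\|P_e\|_{L^2}\,\mathbb P(r_j<5cw_j)^{1/2}.
$$

By Lemma B.1 and part (b), this is at most $\varepsilon p_e$ for small $c$. ∎

In the next lemma, "uniformly" means that the constant in $\gtrsim_{\mathbb P}$ and the probability bound do not depend on $i$ or $I$.

**Lemma B.5.** *The following hold uniformly in $i\le\sqrt n$.*

(i) *In both models, $H_i^-\gtrsim_{\mathbb P}w_i^{1+a}$.*

(ii) *In PA, $H_i^-\gtrsim_{\mathbb P}w_i^{2a}$.*

(iii) *In PA with $a=1$, and in CL with $a=a_0$, $H_i^-\gtrsim_{\mathbb P}w_i^{1+a}\log n$.*

(iv) *In CL, if $p_{ij}=1$ for all $j\in I$, then $H_i^-\gtrsim_{\mathbb P}w_i^a\sum_{j\in I}w_j^a$.*

*Proof.* Lemma B.4(b) gives $r_i\gtrsim_{\mathbb P}w_i$, which we use in every part.

(i) We have $H_i^-\ge r_i^ad_i\ge r_i^a(r_i-1)$, and $w_i\to\infty$.

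(ii) An agent $i\ge2$ has a neighbor $j<i$, and then $w_j\ge w_i$. By Lemma B.4(c), the probability that some such neighbor has $r_j<cw_j$ is at most $\varepsilon\sum_{j<i}p_{ij}\le\varepsilon/(1-\chi)$. For $i=1$, use the neighbor $2$.

(iii) Fix $\eta>0$ with $\eta\max\{1,a\}<1/2$ and $\chi(1+\eta)<1$, and let $I=\{j>n^{1-\eta}\}$. In both cases, $p_{ij}w_j^a\asymp w_i/j$ on $I$. Hence

$$
x:=\sum_{j\in I}p_{ij}w_j^a\asymp w_i\log n,\qquad \max_{j\in I}w_j^a=o(x).
$$

By Lemma B.4(a), there is $c_1>0$ such that $X=\sum_{j\in I}B_{ij}w_j^a$ is at least $c_1x$ with probability at least $1-\varepsilon-o(1)$. By Lemma B.4(c), we can choose $c>0$ so that

$$
X'=\sum_{j\in I}B_{ij}w_j^a\mathbf 1\{r_j<cw_j\}
$$

has mean at most $\varepsilon c_1x/2$. With probability at least $1-2\varepsilon-o(1)$, it follows that

$$
\sum_jB_{ij}r_j^a\ge c^a(X-X')\ge c^ac_1x/2 .
$$

(iv) All these edges are present. Apply Lemmas B.4(b) and B.3 to $\sum_{j\in I}r_j^a$. ∎

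**Lemma B.6.** *In CL, with high probability, the component of agent $1$ has $\gtrsim n$ agents and contains every $i$ with $w_i\ge(\log n)^2$.*

*Proof.* Fix $\mu'\in(1,\mu)$. Since $p_{ij}\ge\mu/n$ for large $n$, the graph is the union of an Erdős–Rényi graph $G(n,\mu'/n)$ and an independent graph with independent edges of probabilities at least $(1-\mu'/\mu)p_{ij}$. With high probability the first graph has a component of size $\gtrsim n$ [8]. Since $p_{ij}\ge w_i/n$ for all $j\neq i$, an agent $i$ outside that component has no edge to it in the second graph with probability at most $e^{-cw_i}$, for a constant $c>0$. A union bound finishes the proof. ∎

Consequently, in both models, with high probability $Z\gtrsim n$, $Q\gtrsim n$, and all agents $i\le\sqrt n$ contribute to $Z$ and $Q$.

We also record an elementary sum. Let $y_i=(n/i)^h\ell_i$, where either $\ell_i=1$ for all $i$ or $\ell_i=\log(en/i)$ for all $i$. For $t\in\{1,2\}$,

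$$
\sum_{i\le n}y_i^t\;\asymp\; n+\sum_{i\le\sqrt n}y_i^t\;\asymp\;
\begin{cases}
n,&th<1,\\
n\,\ell_1^t\log n,&th=1,\\
n^{th}\ell_1^t,&th>1.
\end{cases}\tag{6}
$$

By Lemma B.3, if $H_i^-\gtrsim_{\mathbb P}y_i$ uniformly in $i\le\sqrt n$, then

$$
Z\gtrsim_{\mathbb P}\sum_iy_i,\qquad Q\gtrsim_{\mathbb P}\sum_iy_i^2. \tag{7}
$$

### B.4 Preferential attachment

Take $\ell_i=\log(en/i)$ if $a=1$, and $\ell_i=1$ otherwise. Lemma B.5(i)–(iii) gives $H_i^-\gtrsim_{\mathbb P}y_i$, so (7) holds.

*Step 1 (younger neighbors).* Split $x_i=x_i^>+x_i^<$ according to whether $j>i$ or $j<i$. Considering $a<1$, $a=1$ and $a>1$ separately gives

$$
x_i^>=w_i^an^{a\chi}i^{-\chi}\sum_{j>i}j^{\chi(1-a)-1}\lesssim y_i .
$$

By symmetry $\sum_ix_i=2\sum_ix_i^>$. Hence $Z\lesssim_{\mathbb P}\sum_iy_i$ by (5).

If $h>1$, this reads $Z\lesssim_{\mathbb P}y_1\lesssim_{\mathbb P}H_1$, and (1) gives $N_{\rm eff}\asymp_{\mathbb P}1$. Assume from now on that $h\le1$.

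*Step 2 (diagonal terms).* Apply the same calculation with $2a$ in place of $a$. It bounds $x_i^>(2a)$ by a multiple of $w_i^{1+2a}\log(en/i)$ if $2a\le1$, and by a multiple of $w_i^{4a}$ otherwise. Both are $\lesssim(n/i)^{2h}$. Hence $\mathbb EZ^+(2a)\lesssim\sum_iy_i^2$.

*Step 3 (older neighbors).* We have

$$
x_i^<=w_i^an^{a\chi}i^{\chi-1}\sum_{j<i}j^{-\chi(1+a)} .
$$

If $\chi(1+a)<1$, this is $\lesssim w_i^{2a}\le y_i$. Otherwise $\chi(1+a)=h=1$ and $a\le1$, and then $x_i^<\lesssim w_i^{2a}\log n$. In that case $\sum_i(x_i^<)^2$ is $o(n^2)$ for $a<1$, and is $O(n^2\log^2n)$ for $a=1$. In every case, $\sum_ix_i^2\lesssim\sum_iy_i^2$.

*Step 4 (conclusion).* By (5) and (7),

$$
N_{\rm eff}\asymp_{\mathbb P}\frac{(\sum_iy_i)^2}{\sum_iy_i^2}.
$$

By (6), this is $(\log n)^2$ when $h=1$, and it is the expression in part 3 when $h<1$. This proves Theorem 4.2 for PA.

### B.5 Heavy edges in the Chung–Lu graph

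For $\tau\le3$, the heaviest edges lie in a core of hubs.

**Lemma B.7.** *Let $\tau\le3$ and $b>a_0$. Put $M=n^{3-\tau}$ and $J=M/i$. Then*

$$
x_i(b)\lesssim n^b\times
\begin{cases}
J^{\chi(1+b)},&J<1,\\
J,&J\ge1,\ b\chi<1,\\
J\log(eJ),&J\ge1,\ b\chi=1,\\
J^{b\chi},&J\ge1,\ b\chi>1.
\end{cases}
$$

*Consequently, $\mathbb EZ^+(b)\lesssim n^bM^2$ if $b\chi\le2$. Also, $\mathbb EZ^+(b)\lesssim n^{2b\chi}$ if $b\chi>1$ or $\tau=3$.*

*Proof.* Since $w_iw_j=n(J/j)^\chi$,

$$
p_{ij}(w_iw_j)^b\le\mu n^b(J/j)^{b\chi}\min\{1,(J/j)^\chi\}.
$$

Sum separately over $j\le J$ and $j>J$, using $\chi(1+b)>1$. This gives the bound on $x_i(b)$.

Now sum over $i$. The agents $i>M$ contribute $O(n^bM)$. The agents $i\le M$ contribute $O(n^bM\log^2(eM))$ if $b\chi\le1$, and $O(n^bM^{b\chi})$ otherwise. Finally, $n^bM^{b\chi}=n^{2b\chi}$, and $M=1$ when $\tau=3$. ∎

For $\tau>3$, the heaviest edges are rare and disjoint. In this case $\chi<1/2$, and $p_{ij}=\mu n^{2\chi-1}(ij)^{-\chi}$ for large $n$. All these probabilities are at most $p_*:=\mu n^{2\chi-1}$, which tends to $0$. Put

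$$
S=\Big(\frac{n^{1-2\chi}}{\log n}\Big)^{1/(1-\chi)}=n^{\gamma+o(1)},\qquad
t_n=\Big(\frac{n^2}S\Big)^\chi=(n\log n)^{1/a_0},
$$

where $\gamma=(\tau-3)/(\tau-2)$. For a pair $e=\{i<j\}$, let $u_e=ij/S$ and $\xi_e=\log i/\log n$. Then $w_iw_j=t_nu_e^{-\chi}$.

**Lemma B.8.** *Let $\tau>3$, and fix $K>0$.*

(a) *The points $(u_e,\xi_e)$ of the edges with $u_e\le K$ converge in distribution to a Poisson process on $[0,K]\times[0,\gamma/2]$ with intensity $\mu u^{-\chi}\,du\,d\xi$. Their expected number is bounded.*

(b) *With high probability, these edges are pairwise disjoint and lie in the component of agent $1$.*

(c) *For $b>a_0$, with an implicit constant independent of $K$,*
$$
\limsup_n\ t_n^{-b}\,\mathbb E\sum_{e=\{i,j\}:\,u_e>K}B_e(d_id_j)^b\lesssim K^{1-\chi(1+b)}.
$$

*In particular, $Z^+(b)\lesssim_{\mathbb P}t_n^b$ for $b>a_0$.*

*Proof.* We use the identity $n^{2\chi-1}S^{1-\chi}=1/\log n$ throughout. Note also that $KS=o(n)$.

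(a) For $0<\xi<\gamma/2$, the expected number of edges with $u_e\le u$ and $\xi_e\le\xi$ is

$$
\mu n^{2\chi-1}\sum_{i\le n^\xi}i^{-\chi}\sum_{i<j\le uS/i}j^{-\chi}
\sim\frac{\mu u^{1-\chi}}{(1-\chi)\log n}\sum_{i\le n^\xi}\frac1i
\longrightarrow\frac{\mu u^{1-\chi}\xi}{1-\chi}.
$$

Every edge with $u_e\le u$ has $i\le\sqrt{uS}$. The same calculation bounds the upper limit of their expected number by the right-hand side at $\xi=\gamma/2$. Thus the intensity measures converge. The edge indicators are independent and $p_*\to0$, which gives Poisson convergence.

(b) The expected number of such edges at agent $i$ is

$$
\sum_{j\le KS/i}p_{ij}\lesssim\frac{K^{1-\chi}}{i\log n}.
$$

The sum over $i$ of the squares tends to $0$, so the edges are disjoint with high probability. Their endpoints have labels at most $KS=n^{\gamma+o(1)}$, so Lemma B.6 applies.

(c) For $s>1$ and $X\ge1$, summing first over $j$ gives

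$$
\sum_{ij>X}(ij)^{-s}\lesssim X^{1-s}\log(eX).
$$

Take $s=\chi(1+b)$ and $X=KS$. By Lemma B.2, for large $n$ the expectation is

$$
\lesssim n^{2\chi-1+2b\chi}(KS)^{1-\chi(1+b)}\log n=K^{1-\chi(1+b)}t_n^b .
$$

For the last claim, use (a) to choose $K$ so small that an edge with $u_e\le K$ exists with limiting probability at most $\varepsilon$. Then apply (c) and Markov's inequality. ∎

### B.6 The Chung–Lu phase diagram

*Case 1 ($a<a_0$).* Let $y_i=w_i^{1+a}=(n/i)^h$. Lemma B.5(i) gives (7). Using $p_{ij}\le\mu w_iw_j/n$, we obtain

$$
x_i(b)\lesssim w_i^{1+b}\quad(b<a_0),\qquad x_i(a_0)\lesssim\frac ni\log n. \tag{8}
$$

If $2a<a_0$, then $\mathbb EZ^+(2a)\lesssim n$. Otherwise, monotonicity of $\ell_p$ norms and (8) give

$$
Z^+(2a)\le Z^+(a_0)^{2a/a_0}\lesssim_{\mathbb P}(n\log^2n)^{2a/a_0}=o(n^{2h}),
$$

because $a/a_0<(1+a)/(1+a_0)=h$. In both cases, the upper bounds (5) match (7). Now (6) gives part 3.

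*Case 2 ($a=a_0$).* Lemmas B.5(iii) and B.3 give

$$
Z\gtrsim_{\mathbb P}n\log^2n,\qquad Q\ge H_1^2\gtrsim_{\mathbb P}n^2\log^2n .
$$

By (8), $\sum_ix_i\lesssim n\log^2n$ and $\sum_ix_i^2\lesssim n^2\log^2n$. It remains to bound the diagonal term in (5). If $\tau>3$, Lemma B.8 gives $Z^+(2a_0)\lesssim_{\mathbb P}(n\log n)^2$. If $\tau\le3$, Lemma B.7 gives $\mathbb EZ^+(2a_0)\lesssim n^{2a_0}M^2=n^2$. Hence $N_{\rm eff}\asymp_{\mathbb P}(\log n)^2$.

*Case 3 ($\tau<3$ and $a_0<a\le1/\chi$).* Put $Y=n^aM$ if $a\chi<1$, and $Y=n^aM\log n$ if $a\chi=1$. Lemma B.7 gives

$$
\sum_ix_i\lesssim Y\log n,\qquad\sum_ix_i^2\lesssim Y^2,\qquad\mathbb EZ^+(2a)\lesssim Y^2 .
$$

For $i\le\sqrt M$, let $J=M/i$ and $I=\{j\le J\}\setminus\{i\}$. Then $p_{ij}=1$ on $I$, and Lemma B.5(iv) gives

$$
H_i^-\gtrsim_{\mathbb P}n^a\sum_{j\in I}(J/j)^{a\chi}\gtrsim Y/i .
$$

By Lemma B.3 and (5), $Z\asymp_{\mathbb P}Y\log n$ and $Q\asymp_{\mathbb P}Y^2$. Hence $N_{\rm eff}\asymp_{\mathbb P}(\log n)^2$.

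*Case 4 ($\tau<3$ and $a>1/\chi$, or $\tau=3$ and $a>1$).* Lemma B.7 gives $Z\lesssim_{\mathbb P}n^{2a\chi}$. Here $p_{1j}\ge j^{-\chi}$ for $j\ge2$, and this series diverges. So for a large constant $K$, agent $1$ has a neighbor in $\{2,\dots,K\}$ with probability at least $1-\varepsilon$. Applying Lemma B.4(b) to agents $1,\dots,K$ gives $H_1\gtrsim_{\mathbb P}n^{2a\chi}$. By (1), $N_{\rm eff}\asymp_{\mathbb P}1$.

*Case 5 ($\tau>3$ and $a>a_0$).* Lemma B.8 gives $Z\lesssim_{\mathbb P}t_n^a$. It also shows that, for a large constant $K$, the component of agent $1$ contains an edge with $u_e\le K$ with probability at least $1-\varepsilon-o(1)$. The sum $\sum_{u_e\le K}p_e$ is bounded. By Lemma B.4(c), we can therefore choose $c>0$ so that, with probability at least $1-\varepsilon$, every endpoint $j$ of every such edge has $r_j\ge cw_j$. Hence $\max_iH_i\gtrsim_{\mathbb P}t_n^a$, and (1) gives $N_{\rm eff}\asymp_{\mathbb P}1$.

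These five cases cover all $\tau>2$ and $a>0$, which completes the proof of Theorem 4.2. ∎

## C Proof of Theorem 4.3 (Law of the Herd)

In this appendix the model is CL with $\tau>3$ and $A=B$. We show that social power is asymptotically a common multiple of $w_i$ at the endpoints of heavy edges. The common factor then cancels from $\nu$.

### C.1 Social power at hubs

**Lemma C.1.** *Adding one edge changes $R$ by at most $4\zeta/(1-\zeta)$ in $\ell_1$.*

*Proof.* Use primes for the new graph. Then

$$
R'-R=\zeta\bar W'^\top(R'-R)+\zeta(\bar W'-\bar W)^\top R .
$$

The matrix $\bar W'^\top$ does not increase $\ell_1$ norms. Only the rows of the two endpoints change. The row of an endpoint $k$ changes by at most $2/(d_k+1)$ in $\ell_1$, and $R_k\le d_k+1$. Hence $(1-\zeta)\|R'-R\|_1\le4\zeta$. ∎

**Lemma C.2.** *For every sequence $i=i_n$ with $w_i\to\infty$, we have $R_i/w_i-R_1/w_1\to0$ in probability.*

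*Proof.* The argument is of the standard leave-one-out type.

*Step 1 (walk representation).* Let $\mathsf T$ be an independent random time with $\mathbb P(\mathsf T=t)=(1-\zeta)\zeta^t$ for $t\ge0$. Iterating (2) shows that $v_j=R_j/d_j$ is the expected reciprocal degree at time $\mathsf T$ of a simple random walk started at $j$.

For a graph $F$ and an agent $j$, attach a new leaf $\partial$ to $j$, and run a simple random walk from $j$. Let $U_j'(F)$ be the probability that it reaches $\partial$ by time $\mathsf T$. Let $U_j(F)$ be the expectation of the reciprocal degree at time $\mathsf T$, multiplied by the indicator that $\partial$ has not been reached. Both quantities lie in $[0,1]$.

*Step 2 (removing the hub).* Let $G_i$ be $G$ with all edges at $i$ deleted. For $j\ne i$, consider the walk that defines $U_j(G_i)$. Let $\eta_j$ be the probability, given $G$, that by time $\mathsf T$ it visits a $G$-neighbor of $i$ other than $j$.

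The edges at $i$ are independent of each other and of $G_i$. The walk visits at most $\mathsf T$ agents other than $j$. Therefore

$$
\mathbb E[\eta_j\mid B_{ij}]\le p_*\,\mathbb E\mathsf T=O(p_*). \tag{9}
$$

Suppose $B_{ij}=1$, and identify $\partial$ with $i$. The walk can be coupled with the walk in $G$ until it reaches $i$ or another neighbor of $i$. Since $\mathsf T$ is memoryless,

$$
\big|v_j-U_j(G_i)-U_j'(G_i)\,v_i\big|\le2\eta_j. \tag{10}
$$

Suppose instead that $B_{ij}=0$. The walks that define $U_j(G)$ and $U_j(G_i)$ can then be coupled until they reach a neighbor of $i$. Thus, for every $j\ne i$,

$$
|U_j(G)-U_j(G_i)|\le\eta_j+B_{ij}, \tag{11}
$$

and the same bound holds for $U'$.

*Step 3 (averaging).* Put

$$
W_n=\sum_jw_j\asymp n,\qquad
\bar d_i=\frac{\mu w_iW_n}n,\qquad
\bar U=\frac1{W_n}\sum_jw_jU_j(G),
$$

and define $\bar U'$ in the same way. Neither $\bar U$ nor $\bar U'$ depends on $i$.

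Given $G_i$, the variable $\bar d_i^{-1}\sum_jB_{ij}U_j(G_i)$ has mean $W_n^{-1}\sum_{j\ne i}w_jU_j(G_i)$ and variance at most $1/\bar d_i\to0$. By (9) and (11), this mean differs from $\bar U$ by $O(p_*+w_i/n)=o(1)$ in $L^1$. The same statements hold for $U'$.

Chebyshev's inequality gives $d_i/\bar d_i\to1$ in probability. By (9), $\bar d_i^{-1}\sum_jB_{ij}\eta_j\to0$ in $L^1$. Substituting (10) into (2), and using $v_i\le1$, we obtain

$$
v_i=\zeta(\bar U+\bar U'v_i)+o_{\mathbb P}(1).
$$

Since $\zeta\bar U'\le\zeta<1$,

$$
\frac{R_i}{w_i}=\frac{\mu W_n}{n}\cdot\frac{\zeta\bar U}{1-\zeta\bar U'}+o_{\mathbb P}(1).
$$

The same formula holds for agent $1$. Subtracting proves the lemma. ∎

### C.2 The limit law

*Step 1 (heavy edges).* Put $\Phi=R_1/w_1$. Lemmas A.1, B.2 and B.4(b) give $\Phi\asymp_{\mathbb P}1$.

Fix $K>0$. Conditionally on $B_e=1$, the graph has the law of $G$ with the edge $e$ added. Lemma C.2 holds along every sequence with $w_i\to\infty$, so it holds uniformly in $i\le KS$. Together with Lemma C.1, it gives for every $\varepsilon>0$

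$$
\max_{e:\,u_e\le K}\ \max_{i\in e}\ \mathbb P\big(|R_i/w_i-\Phi|>\varepsilon\ \big|\ B_e=1\big)\to0 .
$$

Since $\sum_{u_e\le K}p_e$ is bounded, a union bound shows that, simultaneously for all edges with $u_e\le K$,

$$
\omega_e=(1+o_{\mathbb P}(1))\,\Phi^{2a}t_n^a\,u_e^{-a\chi}. \tag{12}
$$

*Step 2 (the other edges).* We have $\omega_{ij}\le(d_id_j)^a$ and $a>a_0$. Lemma B.8(c) therefore gives, for every $\varepsilon>0$,

$$
\lim_{K\to\infty}\limsup_n\mathbb P\Big(\sum_{e:\,u_e>K}\omega_e>\varepsilon\,\Phi^{2a}t_n^a\Big)=0. \tag{13}
$$

*Step 3 (weights).* List the edges as $e_1,e_2,\dots$ in increasing order of $u_e$, and put $\kappa=\mu\gamma/(2(1-\chi))$. By Lemma B.8(a), the variables $\kappa u_{e_k}^{1-\chi}$ converge in finite-dimensional distributions to $(\Gamma_k)$.

We have $a\chi/(1-\chi)=1/\alpha>1$, so $\sum_k\Gamma_k^{-1/\alpha}<\infty$ almost surely. Hence (12) and (13) give, in $\ell_1$,

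$$
\Big(\frac{\omega_{e_k}}{\Phi^{2a}t_n^a\kappa^{1/\alpha}}\Big)_{k\ge1}\Rightarrow\big(\Gamma_k^{-1/\alpha}\big)_{k\ge1}.
$$

By Proposition 4.1, $\nu$ is obtained by normalizing the edge weights in the component of agent $1$ to total one and giving half of each to each endpoint. By Lemma B.8(b), any fixed number of leading edges are disjoint and lie in that component with high probability. Decreasing rearrangement does not increase $\ell_1$ distances. The rearranged $\nu$ therefore converges to $\frac12(V_1,V_1,V_2,V_2,\dots)$.

It follows that $\|\nu\|_2^2\Rightarrow\frac12\sum_kV_k^2$. Since $\|\nu\|_2^2\le1$, the expectations converge to $(1-\alpha)/2$. This proves part 1.

*Step 4 (leaders).* Since $V_1>V_2$ almost surely, Step 3 shows that the two most influential agents are the endpoints of $e_1$ with high probability. We have $u_{e_1}\asymp_{\mathbb P}1$, so $\log(ij)/\log n\to\gamma$. The limiting intensity in Lemma B.8(a) is a product measure, so $\xi_{e_1}$ is asymptotically uniform on $[0,\gamma/2]$.

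For fixed $k$ and $K$, the expected number of edges with $u_e\le K$ at agents $1,\dots,k$ is $O(1/\log n)$, by the proof of Lemma B.8(b). Together with (13) and $Z\gtrsim_{\mathbb P}\Phi^{2a}t_n^a$, this gives $\nu_1+\dots+\nu_k\to0$ in probability. ∎

## D Proof of Theorem 4.4 (Optimal Topology-Free Width)

Put $g=\chi+a\chi(2-\chi)$. Since $\beta^\star=\chi(2-\chi)/(1-\chi)$,

$$
1-g=(1-\chi)\Big(1-\frac{\beta^\star}\beta\Big),\qquad 1-\chi=\frac{\tau-2}{\tau-1}.
$$

**Part 1.** Here $\beta>\beta^\star>\chi$, so $a\chi<1$. Every agent has at most $Kn^\chi$ neighbors, and the sequence $w_j$ is decreasing. Hence

$$
H_i^+\le(Kn^\chi)^a\sum_{j\le\min\{n,\,Kn^\chi\}}(Kw_j)^a\lesssim n^{2a\chi}\,n^{\chi(1-a\chi)}=n^g .
$$

Lemma A.1 gives $\max_iH_i\lesssim n^g$ and $Z\gtrsim n$. By (1), $N_{\rm eff}\gtrsim n^{1-g}$.

**Part 2.** Here $g\ge1$.

*Step 1 (construction).* Let $k=\lfloor n^\chi\rfloor$. Join agent $1$ to agents $2,\dots,k$, and attach $\lfloor w_j\rfloor$ new leaves to each $j\le k$. This uses $O(n^{\chi(2-\chi)})=o(n)$ agents. Arrange all remaining agents in a path, and attach one end of it to agent $1$. The result is a tree with $d_i\le2w_i$ for all $i$, so it belongs to $\mathcal G_n(\tau,K)$.

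*Step 2 (weight at the center).* The leaves give $r_j\ge w_j$ for $j\le k$. Therefore

$$
H_1\gtrsim H_1^-\ge w_1^a(k-1)w_k^a\asymp n^{a\chi+\chi+a\chi(1-\chi)}=n^g .
$$

*Step 3 (weight elsewhere).* Every edge not incident to agent $1$ is a leaf edge or a path edge. By Lemma A.1, these edges have total weight

$$
\lesssim n+\sum_{j\le k}w_j^{1+a}.
$$

The sum is $O(n)$ if $\chi(1+a)<1$, and $O(n^{\chi(1+a)}\log n)$ otherwise. Since $g\ge1$ and $g>\chi(1+a)$, the total is $O(n^g)$.

Thus $Z\le2H_1+O(n^g)\lesssim H_1$, and (1) gives $N_{\rm eff}\lesssim1$. ∎
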